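# Asymptotically Uniformly Minimum Variance Estimation in Sparse Gaussian Covariance Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian signal is observed in white noise, and its covariance matrix is an unknown $S$-sparse combination of $N\ge 2S$ known basis matrices. We study the least variance of an unbiased estimator of one coefficient, averaged over the unknown positions of the other coefficients. For mutually orthogonal projections of common rank $r$, one estimator attains this minimum at all parameter vectors simultaneously, up to a factor tending to one as $N\to\infty$, if and only if $r=o(\log N)$. The estimator is explicit. Off a support of size $S$, its variance is asymptotically that of the nonsparse estimator times the least error probability of support recovery. For arbitrary linearly independent basis matrices and at least as many snapshots as dimensions, we transfer estimators from the linear Gaussian model without changing their mean. With a matching converse, this gives the exponent of the minimum variance for asymptotically orthonormal basis matrices, weak equal coefficients, and many snapshots.

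**Index Terms:** Sparsity, covariance estimation, UMVU estimator, Barankin bound, support recovery, RKHS.

## 1. Introduction

Let $\mathbf y\in\mathbb R^M$ be a zero-mean Gaussian vector with covariance matrix
$$\tilde{\mathbf C}(\mathbf x)=\mathbf I+\mathbf C(\mathbf x),\qquad \mathbf C(\mathbf x)=\sum_{k=1}^N x_k\mathbf C_k .$$
The positive semidefinite matrices $\mathbf C_k$ are known, and the known noise variance has been scaled to one. The unknown vector $\mathbf x$ lies in
$$\mathcal X_{S,+}=\{\mathbf x\in\mathbb R_+^N:\|\mathbf x\|_0\le S\}.$$
Throughout, $S$ is known and $1\le S\le N/2$. This is the *sparse covariance model* (SCM) of Jung, Schmutzhard, Hlawatsch, and Hero [1]. In its *diagonalizable* version (SDCM), the $\mathbf C_k$ are projections onto mutually orthogonal subspaces. We take these to have a common dimension $r$.

For the SDCM, [1] bounds the variance at a nominal parameter $\mathbf x_0$ from below, and for $S=1$ it gives the unbiased estimator that is optimal at $\mathbf x_0$. That estimator is built from $\mathbf x_0$, so it already knows where the signal is. We ask what can be achieved without this knowledge, and whether one estimator can be best everywhere.

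Our benchmark $V_k(\mathbf x)$ is the least variance of an unbiased estimator of $x_k$ that may be tuned to the values of the entries of $\mathbf x$, but not to the positions of those other than $x_k$. Let $P_{\rm e}(\mathbf x)$ be the error probability of optimal support recovery. For the SDCM with $N\to\infty$ and $r=o(\log N)$, we prove that, uniformly on $\mathcal X_{S,+}$,
$$V_k(\mathbf x)=(1+o(1))\,\frac2r\times\begin{cases}P_{\rm e}(\mathbf x),& x_k=0\text{ and }\|\mathbf x\|_0=S,\\ (1+x_k)^2,&\text{otherwise.}\end{cases}$$
One estimator, depending only on $N,S,r$, attains this value everywhere. In this sense it is asymptotically a uniformly minimum variance unbiased (UMVU) estimator. No such estimator exists unless $r=o(\log N)$. We also treat noncommuting basis matrices when at least $M$ snapshots are available.

Further local bounds for the SCM appear in [2]. For a sparse *mean* in white noise, no exact UMVU estimator exists [3], and the local minimum variance (the Barankin bound) is known [4]. Variance bounds under bias constraints are developed in [5]. Optimal support recovery is studied in [6, 7]. Our benchmark follows the permutation argument of compound decision theory [8]. For covariance functionals without sparsity, approximate bias removal is studied in [9]. Our exact construction for general basis matrices rests on the expansion of Faraut and Korányi [10].

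Section 2 defines the benchmark. Sections 3 and 4 give lower bounds and a matching estimator for prescribed mean functions. Section 5 proves the UMVU dichotomy, and Section 6 treats general basis matrices. Each theorem is stated at the end of its derivation.

## 2. Minimum-Variance Estimation with Unknown Support

### 2.1. The Benchmark

Fix an index $k$ and a mean function $\gamma$. Write $v(\hat z,\mathbf x)$ for the variance of an estimator $\hat z$ at $\mathbf x$. Let $\bar v(\hat z,\mathbf x)$ be the average of $v(\hat z,\pi\mathbf x)$ over all coordinate permutations $\pi$ fixing $k$. Define
$$V_k(\mathbf x)=\inf\big\{\bar v(\hat z,\mathbf x):\ \mathsf E_{\mathbf x'}\hat z=\gamma(\mathbf x')\text{ for all }\mathbf x'\in\mathcal X_{S,+}\big\}.$$
This bounds the worst-case variance over positions from below. In the SDCM it also bounds $v(\hat z,\mathbf x)$ itself for every estimator that treats the indices $j\ne k$ symmetrically, as hard thresholding and maximum likelihood do.

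We call $k$ *blocked* at $\mathbf x$ if $x_k=0$ and $\|\mathbf x\|_0=S$, and *free* otherwise. Thus $k$ is free exactly when at most $S-1$ other entries are nonzero.

Sections 2–5 concern the SDCM. Put $a=r/2$ and $n=N-S$. The statistics $g_j=\frac12\mathbf y^T\mathbf C_j\mathbf y$ are independent and jointly sufficient, so we may restrict attention to functions of $\mathbf g=(g_j)$. The variable $g_j/(1+x_j)$ has the gamma law $P_0$ with shape $a$, distribution function $F$, and tail $\bar F=1-F$. If $x_j=\xi$, the density of $g_j$ with respect to $P_0$ is
$$\ell_\xi(g)=(1+\xi)^{-a}e^{\rho g},\qquad \rho=\xi/(1+\xi).$$

A mean function is *componentwise* if $\gamma(\mathbf x)=\mathsf E_{\mathbf x}f(g_k)$, where $f(g_k)$ has finite variance $v_f(x_k)$ for every $x_k$, and $v_0=v_f(0)>0$. We then put $f_0=\mathsf E_0f$ and $\psi_f=(f-f_0)/\sqrt{v_0}$. Unbiased estimation corresponds to $f(g)=g/a-1$. The mean of the hard-thresholding estimator in [1] is also componentwise.

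Let $K\ni k$ and $|K|=S$. For parameters supported in $K$, the laws of $\mathbf g_K$ form a complete exponential family. Hence every $\hat z$ with a componentwise mean satisfies
$$\mathsf E_0[\hat z\mid \mathbf g_K]=f(g_k). \tag{1}$$
If $k$ is free, choose $K\supseteq\operatorname{supp}(\mathbf x)\cup\{k\}$. Then (1) gives $v(\hat z,\mathbf x)\ge v_f(x_k)$, with equality for $\hat z=f(g_k)$. Therefore
$$V_k(\mathbf x)=v_f(x_k)\qquad\text{if $k$ is free.} \tag{2}$$

### 2.2. Support Recovery

For $\|\mathbf x\|_0=S$, let $P_{\rm e}(\mathbf x)$ be the probability that the $S$ largest $g_j$ do not identify the support. Since every $\ell_\xi$ is increasing, this selection rule maximizes the posterior probability when $\mathbf x$ is permuted uniformly at random. Thus $P_{\rm e}$ is the least average error probability of any rule (cf. [7]).

Define $t_p$ by $\bar F(t_p)=p$. The probability that thresholding at $t_p$ misses some nonzero entry is
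$$\Psi_p=1-\prod_{j\in\operatorname{supp}(\mathbf x)}\bar F\big(t_p/(1+x_j)\big).$$
From $\bar F(t)/F'(t)=\int_0^\infty(1+s/t)^{a-1}e^{-s}ds$ we obtain, for $s\ge0$,
$$\bar F(t+s)\le e^{-s/2}\bar F(t)\qquad\text{if }t\ge r, \tag{3}$$
$$F'(t)\le\bar F(t),\quad \bar F(t+s)\ge e^{-s}\bar F(t)\qquad\text{if }r\ge2. \tag{4}$$

Set
$$\kappa=\frac{4r}{\log N},\qquad \delta=\kappa\log\frac1\kappa,\qquad p_1=\frac1{\kappa n}.$$
Until the end of Section 4 we assume $\kappa\le\kappa_0$, where $\kappa_0\le1/16$ is a sufficiently small absolute constant. In particular, $N$ is large and $p_1\le N^{-1/2}$. All $O(\cdot)$ constants in Sections 2–5 are absolute.

Let $p'\le p\le N^{-1/2}$. For large $t$ we have $\bar F(t)\ge\mathsf P(\chi_1^2>2t)\ge e^{-2t}$, so $t_p\ge\frac14\log N=r/\kappa$. By (3), $t_{p'}-t_p\le2\log(p/p')$. Consequently $(t_{p'}/t_p)^a\le(p/p')^\kappa$.

A change of variables gives $F(st)\le s^aF(t)$ for $s\ge1$. Moreover, dividing the probabilities of independent events by $b\ge1$ divides the probability of their union by at most $b$: retain each event independently with probability $1/b$. Hence
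$$\Psi_p\le\Psi_{p'}\le(p/p')^\kappa\,\Psi_p\qquad(p'\le p\le N^{-1/2}). \tag{5}$$

Conditioning on the largest off-support observation gives $P_{\rm e}=\mathsf E\Psi_U$, where $U$ is the minimum of $n$ independent uniform variables. The density of $U$ is at most $N$, so (5) yields
$$(1-e^{-1/\kappa})\Psi_{p_1}\le P_{\rm e}\le\Psi_{1/N}\,\mathsf E\max\{1,(NU)^{-\kappa}\}\le\frac{\Psi_{1/N}}{1-\kappa}.$$
Also $\Psi_{1/N}\le(2/\kappa)^\kappa\Psi_{p_1}$. This proves the following.

**Lemma 2.1.** *If $\kappa\le\kappa_0$ and $\|\mathbf x\|_0=S$, then $P_{\rm e}$, $\Psi_{1/N}$, and $\Psi_{p_1}$ agree up to factors $1+O(\delta)$.*

## 3. Lower Bounds on the Estimator Variance

Let $k$ be blocked at $\mathbf x$, and let $\xi_1,\dots,\xi_S$ be the nonzero entries. The idea is that a component observed below $t=t_{p_1}$ disappears among the noise coordinates. The estimator must then behave as though $k$ were free.

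Define
$$m_j=\mathsf E_0\,\ell_{\xi_j}(\min\{g,t\}),\qquad q_j(g)=\ell_{\xi_j}(\min\{g,t\})/m_j .$$
Then $F(t/(1+\xi_j))\le m_j<1$ and $m_jq_j\le\ell_{\xi_j}$.

**A negative moment.** Let $\bar q=\frac1n\sum_{i=1}^nq_j(g_i)$, with the $g_i$ independent of law $P_0$. We can write $\bar q=Y/\mu$, where
$$Y=\sum_i e^{-\rho(t-g_i)_+},\qquad \mu=\mathsf EY\ge np_1=1/\kappa .$$
The summands lie in $[0,1]$. Thus $\operatorname{var}\bar q\le1/\mu$, and Chernoff's inequality gives $\mathsf P(\bar q<1/2)\le e^{-\mu/8}$.

Next, $Y\ge e^{-D}$ with $D=(t-\max_ig_i)_+$. For $0\le s\le t$, inequality (3) and $t\ge2r$ give $\bar F(t-s)\ge\bar F(t-s/2)\ge e^{s/4}p_1$. Therefore
$$\mathsf P(D>s)\le\exp(-e^{s/4}/\kappa)\le e^{-4s},$$
and so $\mathsf EY^{-2}\le2$. Splitting at $\bar q=1/2$ and using Cauchy–Schwarz,
$$\mathsf E\frac1{\bar q}=1+\mathsf E\frac{(1-\bar q)^2}{\bar q}\le1+\frac2\mu+\sqrt2\,\mu e^{-\mu/16}\le\omega, \tag{6}$$
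where $\omega=1+O(\kappa)$ does not depend on $\xi_j$.

**Removing a hidden component.** Let $\bar v(\hat z,\mathbf x)<\infty$. Each $\ell_\xi$ is bounded away from zero, so $\hat z$ stays square integrable when entries of $\pi\mathbf x$ are set to zero. For a function $\psi$ with $\mathsf E_0\psi=0$ and $\mathsf E_0\psi^2=1$, put
$$H=\int\hat z\,\psi(g_k)\,dP_0(g_k).$$
This is a function of the coordinates other than $k$. Applying Cauchy–Schwarz conditionally on those coordinates gives
$$v(\hat z,\mathbf x')\ge\mathsf E_{\mathbf x'}H^2\qquad\text{whenever }x_k'=0. \tag{7}$$

Now generate $\mathbf g$ as follows. Assign the $S$ components to distinct, uniformly random positions other than $k$. Independently mark component $j$ with probability $m_j$, and call the marked set $\mathcal B$. Draw the observation of component $j$ with $P_0$-density $q_j$ if it is marked, and $(\ell_{\xi_j}-m_jq_j)/(1-m_j)$ otherwise. Draw all remaining coordinates from $P_0$. The law of $\mathbf g$ is the average of its laws under $\pi\mathbf x$. Hence $\bar v(\hat z,\mathbf x)\ge\mathsf EH^2(\mathbf g)$.

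Let $\mathbf g^{(j)}$ be obtained by redrawing the observation of component $j$ from $P_0$. Condition on $\mathcal B\ni j$ and on the positions and observations of the other $S-1$ components. The remaining $n$ coordinates other than $k$ have density $\bar q$ in $\mathbf g$, and density $1$ in $\mathbf g^{(j)}$. Cauchy–Schwarz, (6), and Jensen's inequality give
$$\big(\mathsf E[H(\mathbf g^{(j)})\mid\mathcal B]\big)^2\le\omega\,\mathsf E[H^2(\mathbf g)\mid\mathcal B]\qquad(j\in\mathcal B). \tag{8}$$

**Componentwise means.** Take $\psi=\psi_f$. By (1), $\mathsf E_0[H\mid\mathbf g_J]=\sqrt{v_0}$ whenever $|J|=S-1$ and $k\notin J$. The left side of (8) therefore equals $v_0$, and
$$\bar v(\hat z,\mathbf x)\ge v_0\,\mathsf P(\mathcal B\ne\emptyset)/\omega\ge v_0\Psi_{p_1}/\omega .$$

**General means.** Suppose only that, for some $\tau\in(0,1)$ and $\eta>0$,
$$\gamma(\mathbf x'+\tau\mathbf e_k)-\gamma(\mathbf x')\ge\eta\quad\text{whenever }x'_k=0,\ \|\mathbf x'\|_0=S-1. \tag{9}$$
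Take $\psi=(\ell_\tau-1)/\chi$, where $\chi^2=(1-\tau^2)^{-a}-1$. Then $\mathsf E_{\mathbf x'}H\ge\eta/\chi$ for all such $\mathbf x'$. Given only that $j\in\mathcal B$, the law of $\mathbf g^{(j)}$ is a mixture of laws under such $\mathbf x'$. With $m=\sum_jm_j$, (8) and Cauchy–Schwarz yield
$$\frac{m\eta}\chi\le\mathsf E\sum_{j\in\mathcal B}H(\mathbf g^{(j)})\le\sqrt{\omega\,\mathsf E|\mathcal B|^2\,\mathsf EH^2}\le\sqrt{\omega(m+m^2)\,\bar v(\hat z,\mathbf x)}.$$
Since $m\ge\Psi_{p_1}$, Lemma 2.1 completes the proof of both bounds below.

**Theorem 3.1.** *In the SDCM, let $\kappa\le\kappa_0$ and let $k$ be blocked at $\mathbf x$. For a componentwise mean function,*
$$V_k(\mathbf x)\ge(1-O(\delta))\,v_0P_{\rm e}(\mathbf x).$$
*For any mean function satisfying (9),*
$$V_k(\mathbf x)\ge(1-O(\delta))\,\frac{\eta^2}{(1-\tau^2)^{-r/2}-1}\cdot\frac{P_{\rm e}(\mathbf x)}{1+P_{\rm e}(\mathbf x)} .$$

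The second bound shows that the factor $P_{\rm e}$ does not depend on exact unbiasedness. Take $\tau=(2r)^{-1/2}$. An estimator of $x_k$ with absolute bias at most $\tau/4$ satisfies (9) with $\eta=\tau/2$. Its averaged variance is therefore at least $(1-O(\delta))P_{\rm e}/(16r)$.

## 4. An Estimator Attaining the Bound

We first construct a weight that vanishes when $S$ other components are detected, yet has mean exactly one whenever $k$ is free. For $0<p\le1/(2N)$, let $w_i=0$ for $i<0$, and
$$w_i=(1-p)^{-n}\sum_{l=0}^i\binom{n+l-1}{l}\Big(\frac{-p}{1-p}\Big)^l\qquad(i\ge0).$$
The generating function of this sequence is $[(1-s)(1-p+ps)^n]^{-1}$. Consequently $\mathsf Ew_{i-Z}=1$ for every $i\ge0$ when $Z\sim\operatorname{Bin}(n,p)$. The terms of the alternating sum decrease in magnitude, so $0\le w_i\le w_0\le1+2Np$. Define
$$\phi_p=w_{S-1-n_k},\qquad n_k=\#\{j\ne k:g_j>t_p\}.$$

If $k$ is free, condition on $S-1$ coordinates other than $k$ that include all of $\operatorname{supp}(\mathbf x)\setminus\{k\}$. The remaining count is $\operatorname{Bin}(n,p)$, so the conditional mean of $\phi_p$ is one. If $k$ is blocked, $\phi_p$ vanishes unless some component is missed. Thus
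$$\begin{aligned}&\mathsf E_{\mathbf x}\phi_p=1,\quad\operatorname{var}_{\mathbf x}\phi_p\le2Np&&\text{if $k$ is free},\\ &\mathsf E_{\mathbf x}\phi_p^2\le(1+2Np)^2\Psi_p&&\text{if $k$ is blocked}.\end{aligned}\tag{10}$$

Fluctuations of the weight cost more when $|\psi_f(g_k)|$ is large. We therefore let the level depend on $g_k$ and set
$$\hat z^*=f_0+\sqrt{v_0}\Big[\psi_f(g_k)\phi_{p(g_k)}-\int\psi_f(u)\phi_{p(u)}\,dP_0(u)\Big],\qquad p(u)=\frac{\kappa^2}{N(1+\psi_f^2(u))}. \tag{11}$$
This estimator is symmetric in the $g_j$, $j\ne k$.

Suppose $k$ is free. For each fixed $u$, the variable $A(u)=\psi_f(u)(\phi_{p(u)}-1)$ is independent of $g_k$. By (10), it has mean zero and second moment at most $2\kappa^2$. Hence
$$\hat z^*-f(g_k)=\sqrt{v_0}\Big[A(g_k)-\int A\,dP_0\Big]$$
has mean zero and root mean square at most $3\kappa\sqrt{v_0}$.

Suppose $k$ is blocked. The integral in (11) is then the conditional mean of the preceding term, given the coordinates other than $k$. So $\mathsf E_{\mathbf x}\hat z^*=f_0$, and omitting the integral can only increase the second moment of the bracket. By (10) and (5),
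$$v(\hat z^*,\mathbf x)\le v_0(1+2\kappa^2)^2\kappa^{-2\kappa}\,\Psi_{1/N}\;\mathsf E_0\big[\psi_f^2(1+\psi_f^2)^\kappa\big].$$
Jensen's inequality for the probability measure $\psi_f^2dP_0$ bounds the last expectation by $(1+\mathsf E_0\psi_f^4)^\kappa$. Together with (2), Lemma 2.1, and Theorem 3.1, this gives the following result.

**Theorem 4.1.** *In the SDCM, let $\kappa\le\kappa_0$ and let the mean function be componentwise with $\mathsf E_0\psi_f^4<\infty$. Then (11) has exactly this mean on $\mathcal X_{S,+}$. If $k$ is free,*
$$\sqrt{v(\hat z^*,\mathbf x)}\le\sqrt{V_k(\mathbf x)}+3\kappa\sqrt{v_0}.$$
*If $k$ is blocked,*
$$(1-O(\delta))\,v_0P_{\rm e}\le V_k(\mathbf x)\le v(\hat z^*,\mathbf x)\le(1+O(\delta))(1+\mathsf E_0\psi_f^4)^\kappa\,v_0P_{\rm e}.$$

## 5. Special Case: Unbiased Estimation

Now let $f(g)=g/a-1$. Then $v_0=2/r$, $v_f(x_k)=v_0(1+x_k)^2$, and $\mathsf E_0\psi_f^4=3+6/a\le15$. The price of using one estimator for all parameters is
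$$\Omega(N,S,r)=\inf_{\hat x_k\text{ unbiased}}\ \sup_{\mathbf x\in\mathcal X_{S,+}}\frac{\bar v(\hat x_k,\mathbf x)}{V_k(\mathbf x)}\ \ge1 .$$
Theorem 4.1 gives $\Omega\le1+O(\delta)$ when $\kappa\le\kappa_0$.

For the converse, suppose that along a sequence $N\to\infty$ we have $r\ge\epsilon\log N$, with $\epsilon>0$ fixed. Suppose also that some unbiased $\hat x_k$ satisfies $\bar v\le(1+\eta)V_k$ everywhere, with $0<\eta\to0$. We derive a contradiction.

Put $t=t_{1/n}$ and $\xi=t$. For large $N$, we have $r\ge2$, $\rho\ge1/2$, and $(1-\rho)t\le1$. For $n$ coordinates, define
$$\bar\ell=\frac1n\sum_i\ell_\xi(g_i),\qquad\theta=\frac1{\mathsf E_0[1/\bar\ell]},\qquad X=\bar\ell/\theta .$$
Then $1/X$ is bounded and $\mathsf E_0[1/X]=1$. For $|J|=S-1$ and $k\notin J$, let $X_J$ be $X$ computed from the coordinates outside $J\cup\{k\}$. Let $\mathbf x$ have $x_k=0$, one entry $\xi$, and $S-1$ further entries $\xi'$.

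**A competitor at $\mathbf x$.** Let $d(g)=(\mathbf 1\{g>t_p\}-p)/(1-p)$ with $p\le1/2$. In the spirit of the product corrections in [3], consider
$$f(g_k)\Big[1-\sum_J\Big(1-\frac1{X_J}\Big)\prod_{j\in J}d(g_j)\Big].$$
This estimator is unbiased. If the $k$th parameter is zero, its first factor has mean zero. Otherwise every summand has mean zero, since either $J$ contains a noise coordinate or all coordinates entering $X_J$ are noise.

Keep $N$ fixed, and let first $\xi'\to\infty$ and then $p\to0$. The bracket is bounded and converges in probability to $1/X_{J_0}$, where $J_0$ is the set of positions of the entries $\xi'$. Averaged over the position of $\xi$, the second moment of this limit is $\mathsf E_0[\bar\ell/X^2]=\theta$. We may therefore fix $\xi'$ so that $V_k(\mathbf x)\le(1+\eta)v_0\theta$.

**Optimality at two parameters.** Let $\mathbf x'$ be $\mathbf x$ with the entry $\xi$ removed. By (2), $V_k(\mathbf x')=v_0$. Define $H$ from $\hat z=\hat x_k/\sqrt{v_0}$ and $\psi=\psi_f$ as in Section 3. Let $\mathsf E'$ denote expectation when $\mathbf x'$ is placed on a uniformly random set $J$. By (1) and (7),
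$$\mathsf E'H=1,\qquad\mathsf E'H^2\le1+\eta,\qquad\mathsf E'[H^2X_J]\le(1+\eta)^2 .$$
Hence
$$\mathsf E'(H-1)^2\le\eta,\qquad \mathsf E'\big(HX_J^{1/2}-X_J^{-1/2}\big)^2\le2\eta+\eta^2 .$$
Together these force $X\to1$ in probability under pure noise.

**Failure of concentration.** The variable $X$ is a constant multiple of $Y=\sum_ie^{\rho(g_i-t)}$. By (3), $t\le r+2\log N$. By (4), the terms of $Y$ with $g_i\le t$ have total mean at most
$$en\int_0^te^{g-t}F'(g)\,dg=en\,F'(t)\frac ta\le\frac{et}a\le b,\qquad b=e(2+4/\epsilon).$$
With probability at least $1/4$ there are no other terms. Markov's inequality therefore gives $\mathsf P(Y\le8b)\ge1/8$. On the other hand, (4) gives
$$\mathsf P(Y\ge16b)\ge\mathsf P\big(\max_ig_i\ge t+2\log(16b)\big)\ge1-e^{-(16b)^{-2}} .$$
Both bounds are independent of $N$, so no multiple of $Y$ tends to one in probability. This contradiction establishes our main result.

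**Theorem 5.1.** *Consider unbiased estimation in the SDCM with common rank $r$. Let $N\to\infty$, with $r\ge1$ and $1\le S\le N/2$ depending arbitrarily on $N$. Then*
$$\Omega(N,S,r)\to1\quad\Longleftrightarrow\quad r=o(\log N).$$
*In that case, the estimator (11) is exactly unbiased and, uniformly on $\mathcal X_{S,+}$, both its variance and $V_k(\mathbf x)$ equal*
$$(1+O(\delta))\,\frac2r\times\begin{cases}P_{\rm e}(\mathbf x),&k\text{ blocked},\\(1+x_k)^2,&k\text{ free}.\end{cases}$$

For fixed $r$ we have $t_{1/N}\sim\log N$. Thus, uniformly over parameters at which $k$ is blocked,
$$V_k(\mathbf x)\sim\frac2r\Big[1-\prod_{j\in\operatorname{supp}(\mathbf x)}\bar F\Big(\frac{\log N}{1+x_j}\Big)\Big].$$
If all nonzero entries equal $\xi$, this is a vanishing fraction of the nonsparse variance $2/r$ exactly when $\xi/(S^{2/r}\log N)\to\infty$.

For $S=1$, the locally optimal estimator of [1] has off-support variance $\frac2r[(1+2\xi)/(1+\xi)^2]^{r/2}$. For fixed $r$ and $\xi/\log N\to\infty$, the benchmark exceeds this by a factor asymptotic to
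$$\frac{(\frac12\log N)^{r/2}}{\Gamma(1+r/2)} .$$
The Barankin bound is thus optimistic by an unbounded factor when the support is unknown.

## 6. General Basis Matrices

Now let the $\mathbf C_k$ be arbitrary linearly independent positive semidefinite matrices. We observe $L\ge M$ independent snapshots $\mathbf y_l$ and put $\mathbf W=\sum_l\mathbf y_l\mathbf y_l^T$.

Let $\mathbf G$ be the Gram matrix with entries $\operatorname{tr}(\mathbf C_j\mathbf C_k)$, and let $\lambda$ be its least eigenvalue. Define the dual basis $\mathbf D_j=\sum_k(\mathbf G^{-1})_{jk}\mathbf C_k$. For symmetric $\boldsymbol\Sigma$, let $\mathbf x(\boldsymbol\Sigma)$ have entries $\operatorname{tr}(\mathbf D_j(\boldsymbol\Sigma-\mathbf I))$, so that $\mathbf x(\tilde{\mathbf C}(\mathbf x_0))=\mathbf x_0$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Finally, set
$$L_*=[L(L-1)\cdots(L-M+1)]^{1/M}\ge\max\{L/e,\,L-M+1\}.$$

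### 6.1. Reduction to the Linear Model

We use two facts about reproducing kernel Hilbert spaces (RKHS). If $R$ is the likelihood-ratio kernel at a nominal parameter, the least second moment of an estimator with mean $\gamma$ is $\|\gamma\|^2_{\mathcal H(R)}$, and it is finite exactly when $\gamma\in\mathcal H(R)$ [11]. If $R-R'$ is a positive semidefinite kernel, then $\|\gamma\|_{\mathcal H(R)}\le\|\gamma\|_{\mathcal H(R')}$ [12].

We also use the following results [10, Ch. XI–XIII]. The polynomials on symmetric $M\times M$ matrices decompose into spaces $\mathcal P_{\mathbf m}$, homogeneous of degree $|\mathbf m|$ and indexed by partitions with at most $M$ parts. These spaces are orthogonal in the Fischer inner product, and their reproducing kernels $K_{\mathbf m}$ satisfy
$$e^{\mu\operatorname{tr}\mathbf{AB}}=\sum_{\mathbf m}\mu^{|\mathbf m|}K_{\mathbf m}(\mathbf A,\mathbf B),\qquad\det(\mathbf I-\mathbf{AB})^{-\nu}=\sum_{\mathbf m}(\nu)_{\mathbf m}K_{\mathbf m}(\mathbf A,\mathbf B). \tag{12}$$
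The second identity holds for $\|\mathbf A\|,\|\mathbf B\|<1$, with $(\nu)_{\mathbf m}=\prod_i\prod_{j=0}^{m_i-1}(\nu-\frac{i-1}2+j)$. For $\nu=L/2$ and snapshots of covariance $\boldsymbol\Sigma$,
$$\mathsf E\,q(\mathbf W/2)=(\nu)_{\mathbf m}\,q(\boldsymbol\Sigma)\qquad(q\in\mathcal P_{\mathbf m}). \tag{13}$$

For each $j$, the factors of $(\nu)_{\mathbf m}$ with that index have geometric mean at least $L_*/2$. Each factor is also at least $(j+1)/2$. Hence
$$(\nu)_{\mathbf m}\ge(L_*/2)^{|\mathbf m|},\qquad(\nu)_{\mathbf m}\ge(2M)^{-|\mathbf m|}\,|\mathbf m|!\,. \tag{14}$$

Let $h:\mathbb R^N\to\mathbb R$ be measurable with polynomial growth. For $s>0$ and $\mathbf n\sim\mathcal N(\mathbf 0,\mathbf I)$, put $\gamma(\boldsymbol\Sigma)=\mathsf Eh(\mathbf x(\boldsymbol\Sigma)+s\mathbf n)$.

Consider the shift model $\mathbf U=\mathbf A+\mu^{-1/2}\boldsymbol\Xi$, where $\boldsymbol\Xi$ is standard Gaussian on the symmetric matrices with the trace inner product. Its kernel at $\mathbf A=\mathbf 0$ is $R_\mu=e^{\mu\operatorname{tr}\mathbf{AB}}$. Let $\boldsymbol\Sigma_1$ be symmetric, and let $\boldsymbol\Sigma_0\succ0$ satisfy $\|\boldsymbol\Sigma_0\|^2\le\mu\lambda s^2$. Then $\mathbf x(\boldsymbol\Sigma_1+\boldsymbol\Sigma_0^{1/2}\mathbf U\boldsymbol\Sigma_0^{1/2})$ is Gaussian with covariance at most $s^2\mathbf I$. Adding independent noise to reach $s^2\mathbf I$ and applying $h$ shows that
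$$\big\|\mathbf A\mapsto\gamma(\boldsymbol\Sigma_1+\boldsymbol\Sigma_0^{1/2}\mathbf A\boldsymbol\Sigma_0^{1/2})\big\|_{\mathcal H(R_\mu)}^2\le\mathsf Eh^2(\mathbf x(\boldsymbol\Sigma_1)+s\mathbf n). \tag{15}$$

First take $\boldsymbol\Sigma_1=\mathbf 0$, $\boldsymbol\Sigma_0=\mathbf I$, and $\mu=1/(\lambda s^2)$. This gives $\gamma=\sum\gamma_{\mathbf m}$, where $\gamma_{\mathbf m}\in\mathcal P_{\mathbf m}$ and the Fischer norms satisfy $\sum\mu^{-|\mathbf m|}\|\gamma_{\mathbf m}\|^2<\infty$. Define
$$\hat z=\sum_{\mathbf m}\gamma_{\mathbf m}(\mathbf W/2)/(\nu)_{\mathbf m}.$$
By Cauchy–Schwarz, (12), and (14), the sum of the absolute values is at most
$$C\Big(\sum_{d\ge0}\frac{(\mu M^2\|\mathbf W\|_F^2)^d}{d!^3}\Big)^{1/2}\le C\exp\big(C'\|\mathbf W\|_F^{2/3}\big),$$
with $C,C'$ independent of $\mathbf W$. So $\hat z$ has all moments under every covariance $\boldsymbol\Sigma\succ0$. Integrating termwise with (13) gives $\mathsf E\hat z=\gamma(\boldsymbol\Sigma)$.

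Next take $\boldsymbol\Sigma_1=\boldsymbol\Sigma_0=\tilde{\mathbf C}(\mathbf x)$ and $\mu=L_*/2$. Consider the covariances $\boldsymbol\Sigma_0^{1/2}(\mathbf I+\mathbf A)\boldsymbol\Sigma_0^{1/2}$ with $\|\mathbf A\|<1$. A Gaussian integral, as in [1], gives the kernel $R=\det(\mathbf I-\mathbf{AB})^{-\nu}$. The statistic $\mathbf W$ is complete and sufficient for this family. Hence $\hat z$ has minimum variance, and its second moment is the squared $\mathcal H(R)$-norm of its mean. By (12) and (14), $R-R_\mu$ is positive semidefinite. The second moment is therefore bounded by the right side of (15).

**Theorem 6.1.** *Let the $\mathbf C_k$ be linearly independent and $L\ge M$. For every $s>0$ and every measurable $h$ of polynomial growth, there is an estimator $\hat z$ such that, for all $\mathbf x\in\mathbb R_+^N$,*
$$\mathsf E_{\mathbf x}\hat z=\mathsf Eh(\mathbf x+s\mathbf n),$$
$$v(\hat z,\mathbf x)\le\operatorname{var}h(\mathbf x+s\mathbf n)\qquad\text{whenever }\ 2\|\tilde{\mathbf C}(\mathbf x)\|^2\le\lambda L_*s^2 .$$

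### 6.2. The Variance Exponent

Consider unbiased estimation. Let $\mathbf x$ have $S$ entries equal to $\xi$, with $x_k=0$. Assume, as $N\to\infty$, that
$$\|\mathbf C_j\|_F=1,\quad\lambda\to1,\quad\frac LM\to\infty,\quad\max_\pi\|\mathbf C(\pi\mathbf x)\|\to0,\quad\frac{L\xi^2}{4\log N}\to c^2, \tag{16}$$
where $0<c<\infty$ and the maximum is over all permutations. Put $u=\sqrt{2\log N}$ and $\zeta=\xi\sqrt{L/2}=(c+o(1))u$. Linear independence gives $N\le M^2\le L^2$, so $u=o(\sqrt L)$ and $\xi\to0$.

**Upper bound.** Theorem 6.1 applies at all $\pi\mathbf x$ with $s^2=(1+o(1))2/L$. The proof of (10) used only independence and a common false-alarm probability. It thus applies to $\mathbf z=\mathbf x+s\mathbf n$, with $p=1/(N\log^2N)$ and the corresponding threshold $(1+o(1))su$. The estimator $h(\mathbf z)=z_k\phi_p$ is unbiased on $\mathcal X_{S,+}$. A union bound and the Gaussian tail bound give
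$$V_k(\mathbf x)\le(1+o(1))\frac2L\min\{1,\,SN^{-(c-1)_+^2+o(1)}\}.$$

**Lower bound: preliminaries.** Additional snapshots cannot increase $V_k$. After enlarging $L$ by a bounded factor if necessary, we may assume $\zeta\ge u$, with $c$ replaced by $\max\{c,1\}$.

For a set $K$, let $p_K$ be the density of the snapshots when the entries in $K$ equal $\xi$ and all others vanish. Fix $J\not\ni k$ with $|J|=S-1$, and work under $p_J$, with covariance $\boldsymbol\Sigma$. All estimates below are uniform in $J$. Call a probability *negligible* if it is $O(N^{-m})$ for every $m$.

With $\mathbf w_l=\boldsymbol\Sigma^{-1/2}\mathbf y_l$, put
$$\langle\mathbf A\rangle=(2L)^{-1/2}\sum_l(\mathbf w_l^T\mathbf A\mathbf w_l-\operatorname{tr}\mathbf A).$$
Diagonalizing $\mathbf A$ gives
$$\log\mathsf Ee^{\langle\mathbf A\rangle}=(\tfrac12+o(1))\|\mathbf A\|_F^2\qquad\text{if }\|\mathbf A\|_F=O(u). \tag{17}$$
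In particular, if $\|\mathbf A\|_F=o(1)$ and $\epsilon>0$ is fixed, then $|\langle\mathbf A\rangle|>\epsilon u$ has negligible probability.

Let $\mathbf B_i=\boldsymbol\Sigma^{-1/2}\mathbf C_i\boldsymbol\Sigma^{-1/2}$, $\tilde{\mathbf B}_i=\mathbf B_i(\mathbf I+\xi\mathbf B_i)^{-1}$, and $Z_i=\langle\tilde{\mathbf B}_i\rangle$. Since $\log(1+b)-b/(1+b)\le b^2/2$ for $b\ge0$, and $\|\mathbf B_i\|_F\le1$,
$$p_{J\cup\{i\}}/p_J\ge e^{\zeta Z_i-\zeta^2/2}\qquad(i\notin J). \tag{18}$$
We also use the statistics $T_i=\sqrt{L/2}\;\mathbf x(\mathbf W/L)_i$, whose definition does not involve $J$. They satisfy
$$T_i=\zeta\,\mathbf 1\{i\in J\}+\langle\boldsymbol\Sigma^{1/2}\mathbf D_i\boldsymbol\Sigma^{1/2}\rangle .$$

The matrices $\mathbf E_i=\sum_j(\mathbf G^{-1/2})_{ij}\mathbf C_j$ are orthonormal, and
$$\|\mathbf E_i-\mathbf C_i\|_F^2\le2-2\sqrt\lambda,\qquad\|\mathbf D_i-\mathbf C_i\|_F^2\le\lambda^{-1}-1 .$$
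Thus $\mathbf E_i$, $\tilde{\mathbf B}_i$, and $\boldsymbol\Sigma^{1/2}\mathbf D_i\boldsymbol\Sigma^{1/2}$ all lie within $o(1)$ of $\mathbf C_i$ in Frobenius norm.

**Lower tail of the maximum.** Let $i^*$ maximize $Z_i$ over $i\notin J\cup\{k\}$, and put $Q(z)=\mathsf P(Z_{i^*}\le z)$. The Gaussian variables $\operatorname{tr}(\tilde{\mathbf B}_i\boldsymbol\Xi)$ have the same covariances as the $Z_i$. Except with negligible probability, they are all within $\epsilon u/2$ of the independent standard normals $\operatorname{tr}(\mathbf E_i\boldsymbol\Xi)$.

We apply [13, Prop. 2.1]. It concerns normalized sums of $L$ independent centered vectors of dimension at most $N$, whose coordinates have variances bounded below and bounded subexponential norms. Rectangle probabilities then differ from their Gaussian counterparts by $O((\log^7(NL)/L)^{1/6})$. For large $N$ we obtain
$$Q((1-\epsilon)u)\le N^{-1/13},\qquad Q((1+\epsilon)u)\ge\tfrac12 .$$
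Since $\tilde{\mathbf B}_i\succeq0$, the maximum $Z_{i^*}$ is a convex function of the Gaussian data. Marginals of log-concave functions are log-concave [14], so $Q$ is log-concave. It follows that $Q((1-(2m+1)\epsilon)u)\le(2N^{-1/13})^m$. As $m$ and $\epsilon$ are arbitrary, $Q((1-\epsilon)u)$ is negligible for every fixed $\epsilon>0$.

**Averaging over supports.** For $i\in K$, let $R_{K,i}=\#\{j\in K:T_j\le T_i\}$. Then $\sum_{i\in K}1/R_{K,i}\le1+\log N$. Define
$$\Lambda_J=R_{J\cup\{i^*\},i^*}\;p_J/p_{J\cup\{i^*\}} .$$
Distribute each $p_K$, for $|K|=S$ and $k\notin K$, among the sets $K\setminus\{i\}$ with weights $1/[(1+\log N)R_{K,i}]$. Keeping only the term $i=i^*$ for each $J$ gives
$$\operatorname{avg}_Kp_K\ge\frac{S}{N(1+\log N)}\operatorname{avg}_J\frac{p_J}{\Lambda_J}. \tag{19}$$

Let $\hat x_k$ be unbiased with $\bar v<\infty$. It is square integrable under $p_J$, because $p_{J\cup\{i\}}/p_J$ is bounded away from zero. The likelihood ratio is $L^2$-differentiable in $x_k$ at zero, with derivative $\sqrt{L/2}\,\langle\mathbf B_k\rangle$. Differentiating the mean and applying Cauchy–Schwarz gives
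$$2/L\le\mathsf E[\hat x_k^2/\Lambda_J]\;\mathsf E[\langle\mathbf B_k\rangle^2\Lambda_J]. \tag{20}$$

Except with negligible probability, we have $Z_{i^*}\ge(1-\epsilon)u$, $T_{i^*}\le Z_{i^*}+\epsilon u$, and $|\langle\mathbf B_k\rangle|\le\log N$. On this event, (18) gives
$$\begin{aligned}\Lambda_J&\le e^{\zeta^2/2-\zeta Z_{i^*}}\Big(1+\sum_{j\in J}e^{(\zeta-u)(Z_{i^*}+\epsilon u-T_j)}\Big)\\&\le e^{\zeta^2/2-(1-\epsilon)\zeta u}\Big(1+\sum_{j\in J}e^{(\zeta-u)(u-T_j)}\Big).\end{aligned}$$
By (17), each term of the last sum has mean $N^{-(c-1)^2+o(1)}$.

On the exceptional event, use $\Lambda_J\le Ne^{\zeta^2/2-\zeta Z_i}$ for a fixed $i\notin J\cup\{k\}$. By (17), $\mathsf E[\langle\mathbf B_k\rangle^4\Lambda_J^2]\le N^{O(1)}$, so Cauchy–Schwarz makes this contribution negligible. Altogether,
$$\mathsf E[\langle\mathbf B_k\rangle^2\Lambda_J]\le N^{-1+2c\epsilon+o(1)}\big(N^{(c-1)^2}+S\big).$$
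Insert this in (20), integrate $\hat x_k^2$ against (19), and let $\epsilon\to0$. The result is $V_k(\mathbf x)\ge\frac2LN^{-o(1)}S/(S+N^{(c-1)^2})$, which matches the upper bound.

**Theorem 6.2.** *Let $\mathbf x$ have $S\le N/2$ entries equal to $\xi$, with $x_k=0$. Under (16), the minimum averaged variance of unbiased estimation satisfies*
$$V_k(\mathbf x)=\frac2L\,N^{o(1)}\min\big\{1,\ S\,N^{-(c-1)_+^2}\big\}.$$

A polynomial gain from sparsity thus begins at $\zeta\sim\sqrt{2\log N}+\sqrt{2\log S}$. This is the exact-recovery boundary of the Gaussian sequence model [6].

The theorem allows $N$ of order $M^2$. Take $\mathbf C_j=\mathbf a_j\mathbf a_j^T$ for unit vectors with $|\mathbf a_i^T\mathbf a_j|=\alpha\to0$ for all $i\ne j$. Then $\lambda=1-\alpha^2$ and $\|\mathbf C(\mathbf x)\|\le\xi(1+S\alpha)$. Such systems exist with $N=\frac29(M+1)^2$ for infinitely many $M$ [15].

## 7. Conclusion

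In the equal-rank SDCM with $S\le N/2$, one unbiased estimator asymptotically minimizes the position-averaged variance at every parameter exactly when $r=o(\log N)$. In that regime, sparsity multiplies the variance off a maximal support by the error probability of support recovery. For linearly independent basis matrices and $L\ge M$ snapshots, a kernel comparison carries estimators over from the linear model. Under (16), it yields the optimal variance exponent. The sharp constant in that setting, and the minimum variance for general basis matrices with $L<M$, are not determined here.
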